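# Drawing Universally Competitive Districts on Evenly Populated Grids, with a Constant-Factor Loss in Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competitiveness and compactness are conflicting goals in redistricting, and different measures of competitiveness can favor different maps. We show that, after a constant-factor loss in compactness, one map is best for all convex measures at once. Our state is a rectangular grid whose cell populations are within a constant factor of one another. The number of districts and the votes in one two-party election are arbitrary. Given a feasible bound $\kappa$ on each district's isoperimetric ratio, we compute in polynomial time a contiguous, population-balanced plan with ratios $O(\kappa)$. Up to a prescribed error $\gamma$, its vote shares are no more spread out than those of *any* balanced plan that meets the bound $\kappa$. The plan may split cells, but it keeps them whole once districts average $\Omega(\kappa^5/\gamma^4)$ cells. In the same setting and with the same error, we approximate within a constant factor the most compact plan in which every district is competitive, under both the vote-band and the swing-voter definition.

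## 1 Introduction

A districting plan divides a state into connected regions of equal population, each of which elects one representative. Districts are often asked to be *competitive*, so that either party could win, and *compact*, so that their borders are short. These demands conflict when the two parties' voters live apart, because a close district must then reach both.

Chuang, Hanguir and Stein [9] proved that maximizing the number of competitive districts is NP-hard, even on grids. They nevertheless found all-competitive plans for Arizona and North Carolina by hill climbing. A five-point vote band cost little compactness in the first state and a visible amount in the second. A heuristic cannot tell us whether geography forces that cost. Their work therefore raises three questions:

1. How much compactness must a given state give up to make every district competitive?
2. Can a plan that gives up little more be found efficiently, even when there are many districts?
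3. Does the best plan depend on how competitiveness is measured?

### 1.1 Contributions

We answer all three, up to a constant factor in the largest isoperimetric ratio, for rectangular grids of comparably populated cells. The guarantees allow an arbitrarily small error in populations and votes. They allow cells to be split unless the grid is sufficiently fine.

Our main result is that one efficiently computable plan with ratios $O(\kappa)$ is at least as competitive, in a given election, as every balanced plan with ratios at most $\kappa$. It fits inside any vote band that contains all the districts of such a plan. It also does at least as well under every convex penalty on vote shares. Thus, if one compact plan denies Party A a safe seat and another denies Party B a safe seat, a nearly as compact plan denies both. We show that some loss in compactness is necessary for such a universal plan.

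The proof shows that the vote shares attainable by compact plans are governed by a network flow. The nodes are regions somewhat larger than a compact district. The capacity of an arc measures how well a short border can separate the two parties near it. Every compact plan yields a flow, and every flow can be drawn as a nearly as compact plan.

## 2 Related Work

**Competitiveness and compactness.** DeFord et al. [10] compare definitions of competitiveness experimentally. Alexeev and Mixon [2] show that compactness can conflict with a small efficiency gap. Equitable subdivision theorems [4, 5] give districts that all mirror the state, but their isoperimetric ratios can grow with the number of districts. Without geography, the attainable distributions of vote shares are described by the convex order; see [16].

**Approximation algorithms for districting.** Dharangutte et al. [11] and Chen et al. [7] approximate the maximum weight of disjoint, politically balanced districts. Their results for planar graphs concern districts of constant radius, which need not cover the state or have equal populations. Hettle et al. [15] approximate compact, contiguous partitions of grids, without votes. Fair clustering [3, 8] controls the composition of clusters, but not their contiguity or perimeter. We know of no earlier approximation guarantee that combines contiguity, population balance, perimeter and competitiveness.

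**Techniques.** That one flow can minimize all convex costs of a suitable form is due to Veinott [21]. Our search for short borders adapts Mitchell's guillotine method [18]. Other tools are credited where they are used.

## 3 Preliminaries and Problem Formulation

### 3.1 Voting setting

The state $G$ is the rectangle $[0,W]\times[0,H]$, made of $n=WH$ unit cells. As in [9], each cell has integer numbers of Party A voters, Party B voters and, optionally, swing voters. Every cell's population lies between $p>0$ and $\rho p$. We fix $\rho$, and all constants, including those in $O(\cdot)$, depend on $\rho$ alone.

Voters are spread uniformly over their cell. A region $X$ has the *count vector* $v(X)=(A(X),B(X),S(X))$, whose coordinates sum to $Pop(X)$. For a function $g:G\to[0,1]$, the vector $v(g)$ counts each voter with weight $g$. We apply $A,B,S,Pop$ to functions and to count vectors in the same way.

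### 3.2 Districtings and Competitive Districts

A *district* is a polygonal region with connected interior. A *plan* partitions $G$ into $d$ districts, where $2\le d\le n$. Put $P=Pop(G)/d$. A plan is:

- *$\varepsilon$-valid* if every district has population in $[(1-\varepsilon)P,(1+\varepsilon)P]$, and *valid* if it is $\frac16$-valid;
- *$\kappa$-compact* if every district has isoperimetric ratio $\text{perimeter}^2/\text{area}\le\kappa$;
- *whole-cell* if every district is a union of cells.

Whole-cell plans are the contiguous districtings of [9] under rook adjacency.

When there are no swing voters, the *share* of $D$ is $x(D)=A(D)/Pop(D)$. The district is *$\delta$-vote-band competitive* ($\delta$-VBC) if $|x(D)-\frac12|\le\delta$. In general, $D$ is *swing* if $|A(D)-B(D)|\le S(D)$.

### 3.3 Comparing Competitiveness

**Definition 1 (Blend).** A list of count vectors $(z_j)$ is a *blend* of a list $(z'_i)$ if $z_j=\sum_i\mu_{ij}z'_i$ for some $\mu_{ij}\ge0$ with $\sum_j\mu_{ij}=1$ for every $i$. It is a *$\gamma$-blend* if this holds after changing each $z_j$ by at most $\gamma P$ in $\ell_1$ norm. We apply these terms to plans through their districts' count vectors.

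A blend of a blend is a blend. Blackwell's theorem [6] characterizes blends. For two finite lists of nonzero count vectors with no swing voters and equal sums, $(z_j)$ is a blend of $(z'_i)$ if and only if

$$\sum_j Pop(z_j)\,\psi(x(z_j))\le\sum_i Pop(z'_i)\,\psi(x(z'_i))\quad\text{for every convex }\psi:\mathbb R\to\mathbb R. \tag{1}$$

Examples of $\psi$ include the squared distance from a tie and the distance from any vote band. If all shares of a plan lie in $[\alpha,\beta]$ and $\gamma\le\frac12$, then all shares of a $\gamma$-valid $\gamma$-blend of it lie in $[\alpha-2\gamma,\beta+2\gamma]$.

## 4 Universality Results

Throughout, the state is as in Section 3.1 and $0<\gamma<\frac16$. Polynomial time means polynomial in the input length and $1/\gamma$. We write $C$ for a sufficiently large constant.

**Theorem 1 (Universal Plan).** *Suppose that there are no swing voters and that a valid $\kappa$-compact plan exists. Given $\kappa$, one can compute in polynomial time a $\gamma$-valid, $C\kappa$-compact plan that is a $\gamma$-blend of every valid $\kappa$-compact plan. The plan may split cells, but it is whole-cell if $n/d\ge C\kappa^5/\gamma^4$.*

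**Theorem 2 (Swing Plan).** *Suppose that some valid $\kappa$-compact plan has only swing districts. Given $\kappa$, one can compute in polynomial time a $\gamma$-valid, $C\kappa$-compact plan with $|A-B|\le S+\gamma P$ in every district. The plan may split cells, but it is whole-cell if $n/d\ge C\kappa^5/\gamma^4$.*

**Corollary 1 (Price of Competitiveness).** *Suppose that some valid plan has only $\delta$-VBC districts, and let $\kappa^*$ be the infimum of the largest isoperimetric ratio over such plans. If cells may be split, one can compute in polynomial time a $\gamma$-valid, $O(\kappa^*)$-compact plan with only $(\delta+2\gamma)$-VBC districts. The same holds for swing districts, with the error in Theorem 2.*

**Proposition 1 (Loss Is Necessary).** *In Theorem 1 the compactness factor cannot be less than $4$, even when $\rho=1$.*

Proposition 1 is proved in Appendix A.3. Both theorems pass through an intermediate problem, which we solve in this section. Section 5 turns its solutions into plans, and Section 6 makes the cells whole.

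### 4.1 The Export Problem

Call a plan a *rival* if it is $\kappa$-compact and $\frac12$-valid. Until Section 6 we allow split cells, assume only that a rival exists, and prove the guarantees against all rivals. A rival's districts have perimeter at most $L=\sqrt{3\kappa P/(2p)}$. Put

$$w=\lceil 8\rho L\rceil,\qquad R=4w.$$

Cut $G$ into rows along the horizontal lines at multiples of $R$. Cut row $j$ along the vertical lines at positions $iR$ with $i\equiv j\pmod 2$. Omit any line at distance less than $R$ from a parallel side of $G$. The resulting rectangles are *bricks*, and two bricks are *neighbors* if they share a segment.

Brick widths lie between $\min(R,W)$ and $3R$, and heights between $\min(R,H)$ and $2R$. Each brick has $O(1)$ neighbors. If the largest brick population is $tP$, every brick has population $\Theta(tP)$.

**Observation 1.** An axis-parallel square of side less than $R$ meets at most three bricks, and these are pairwise neighbors. Indeed, it meets at most two rows, and at most one vertical cut in those rows.

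**Observation 2.** If there are at least two bricks, each has population at least $16P$. A rival's district has population at least $P/2$ and area at most $\min(L,W)\min(L,H)$. A brick has at least $R/L\ge32\rho$ times that area.

For neighbors $U,V$, let $Q_{UV}$ be the part of $U$ within $\ell_\infty$ distance $w$ of $V$. It is a rectangle of cells, and each of its dimensions is at least $w$ or spans the state. By Observation 1, a point of $U$ lies in at most two of the rectangles $Q_{UV}$.

The *size* of a plane straight-line graph is its length plus its number of edges. The size of a polygon is that of its boundary. A *fence* for a region $X$ in a simple polygon $Q$ is a connected plane straight-line graph in $Q$ that contains $\partial Q$ and has $X$ as a union of faces. A *grid fence* is made of sides of cells.

**Lemma 1.** *For a rectangle of cells $Q$ and an integer $M$ at least its perimeter, there is a family $\mathcal F(Q,M)$ of sets of cells such that:*

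1. *every set with a grid fence of length at most $M$ belongs to it;*
2. *every member has a grid fence of length at most $5M$;*
3. *given rational cell weights, a member of maximum weight and such a fence can be found in polynomial time.*

The proof is in Appendix A.1. We take $M$ to be a sufficiently large constant times $tR$, rounded up.

**Definition 2 (Exports).** An *export* from $U$ to a neighbor $V$ is a convex combination $g_{UV}$ of indicators of sets in $\mathcal F(Q_{UV},M)$, with $Pop(g_{UV})=\frac12Pop(Q_{UV})$. Choosing an export for every ordered pair of neighbors gives each brick the *holdings*

$$z_U=v(U)-\tfrac12\sum_V v(g_{UV})+\tfrac12\sum_V v(g_{VU}).$$

Holdings are nonnegative, because $\frac12\sum_Vg_{UV}\le1$ everywhere. The population $\pi_U=Pop(z_U)$ does not depend on the exports and is at least $\frac12Pop(U)$. By Observation 2, $\pi_U\ge2P$; this also holds when there is only one brick.

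### 4.2 Every Compact Plan Gives Exports

**Lemma 2.** *For every rival there are exports whose holdings are a blend of that rival.*

*Proof.* We say that a district meets a region if they overlap in positive area. Fix neighbors $U,V$ and $\lambda\in[0,1]$, and write $Q=Q_{UV}$. For each district $D$ of the rival, define $g$ on $D\cap Q$ by

$$g=\begin{cases}2/k&\text{if $D$ meets $V$ and meets $k$ bricks in all},\\ \lambda&\text{if }D\subseteq Q,\\ 0&\text{otherwise.}\end{cases}$$

In the first case $k\in\{2,3\}$, so $0\le g\le1$.

A district that meets $Q$ without lying in it stays within distance $L$ of a side of $Q$ that is interior to $G$. Such districts hold at most a fraction $4\rho L/w\le\frac12$ of $Pop(Q)$. Hence $Pop(g)\le\frac12Pop(Q)$ at $\lambda=0$, and $Pop(g)\ge\frac12Pop(Q)$ at $\lambda=1$. Choose $\lambda=\lambda_{UV}$ to give equality.

Let $g_{UV}$ be obtained by averaging $g$ over each cell, so that $v(g_{UV})=v(g)$. We check that $g_{UV}$ is an export. The districts meeting $Q$ lie in $O(1)$ bricks, so there are $O(t)$ of them. Take $\partial Q$, the district borders inside $Q$, and one horizontal chord of $Q$ through each of these districts. This network has length $O(tR)$. It is connected, since a component missing $\partial Q$ would enclose a district and be crossed by that district's chord.

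The network therefore touches $O(tR)$ cells of $Q$. Their sides form a connected grid graph $\Gamma\supseteq\partial Q$ of length at most $M$. Adjacent cells not separated by $\Gamma$ lie in one district. So $\Gamma$ is a fence for every level set $\{g_{UV}>r\}$, and $g_{UV}$ is the average of the indicators of these sets over $r\in[0,1]$.

Finally, consider what happens to a district $D$. Suppose it meets $k\ge2$ bricks. For any two of them, $U$ and $V$, we have $D\cap U\subseteq Q_{UV}$. Thus $U$ sends $1/k$ of $v(D\cap U)$ to each of the other $k-1$ bricks and keeps $1/k$. Each of the $k$ bricks ends with exactly $v(D)/k$.

If instead $D$ lies in one brick $U$, that brick sends $\frac12\lambda_{UV}v(D)$ to each of the at most two $V$ with $D\subseteq Q_{UV}$, and keeps the rest. In both cases $v(D)$ is shared out in nonnegative multiples of itself. ∎

### 4.3 One Choice of Exports Is Best

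A linear program with polynomially many constraints can be solved in polynomial time, provided one can find a column maximizing any given linear function [12]. Lemma 1 therefore lets us optimize over exports, subject to polynomially many linear constraints on their count vectors. By Carathéodory's theorem, each export needs at most four sets.

**Lemma 3.** *When there are no swing voters, one can compute in polynomial time exports whose holdings are a blend of the holdings of every other choice of exports.*

*Proof.* The holdings depend only on the numbers $y_{UV}=\frac12A(g_{UV})$. Each ranges independently over an interval $[\ell_{UV},h_{UV}]$, which we can compute. Regard $y$ as a flow of Party A voters, and let $x_U=A(z_U)/\pi_U$. Choose $y$ to minimize $\sum_U\pi_Ux_U^2$. This is a convex quadratic program, solvable in polynomial time [17].

The derivative with respect to $y_{UV}$ is $2(x_V-x_U)$. So $y_{UV}=h_{UV}$ whenever $x_U>x_V$, and $y_{UV}=\ell_{UV}$ whenever $x_U<x_V$.

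Let $y'$ be another feasible flow, with shares $x'_U$. Let $\psi$ be convex, with right derivative $\sigma$. Then

$$\sum_U\pi_U\big(\psi(x'_U)-\psi(x_U)\big)\ \ge\ \sum_U\sigma(x_U)\,\pi_U(x'_U-x_U)\ =\ \sum_{(U,V)}\big(\sigma(x_V)-\sigma(x_U)\big)(y'_{UV}-y_{UV}).$$

Since $\sigma$ is nondecreasing, every term on the right is nonnegative. This proves (1), and Blackwell's theorem applies. ∎

## 5 Drawing the Districts

Exports move fractions of voters and ignore contiguity. We turn them into a plan in three steps. We first draw a connected *territory* for each brick. We then cut each territory into *groups* that mirror it. Finally, we equalize populations.

We write $\approx$ for an error of at most $\xi$ in area, or $O(\xi P)$ in counts, that can be achieved in time polynomial in the input length and $1/\xi$. There are polynomially many such errors and they add, so $\xi=\gamma/\mathrm{poly}(n)$ suffices. The words "thin" and "negligible" refer to this scale.

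### 5.1 Three Tools

**Lemma 4.** *Take $O(1)$ polygonal regions in $G$ and $O(1)$ nonnegative weights $\lambda_j$ that sum to one. One can draw $O(1)$ vertical lines and label the slabs between them so that, for each region $X$, the part of $X$ with label $j$ has counts $\approx\lambda_jv(X)$.*

*Proof.* Stromquist and Woodall [19] proved that, for $k$ nonatomic finite measures on an interval and any $\lambda\in[0,1]$, some union of at most $k$ intervals holds a fraction $\lambda$ of each measure. Project the counts onto the horizontal axis and apply this once per label, each time to what remains. There are $O(1)$ cuts, so exhaustive search over finely spaced positions finds them approximately. ∎

**Lemma 5.** *Let $\Gamma$ be a fence for $X$ in a simple polygon $Q$, and let $I$ be an arc of $\partial Q$. One can join the ends of $I$ through the interior of $Q$ by a simple arc of size $O(\mathrm{size}\,\Gamma)$, so that the simple polygon cut off along $I$ is $\approx X$.*

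Thus a scattered set and its complement can both be made connected at a constant-factor cost. The proof is in Appendix A.2.

**Lemma 6.** *Let $F$ be continuous and piecewise linear on $[0,T]$, with $T\ge1$ and $F(0)=F(T)$. Then $[0,T]$ can be partitioned into sets, no two of which interleave, such that each set consists of at most two intervals, has total length in $[1,4]$, and has total $F$-increment zero.*

*Proof.* If $T\le4$, use one set. If $F(r)=F(0)$ for some $r\in[1,T-1]$, split at $r$ and recurse on both sides.

Otherwise, by symmetry, $F>F(0)$ on $[1,T-1]$. Choose $u<1$ and $u'>T-1$ with $F(u)=F(u')=F(0)$ and $F\ge F(0)$ between them. Put $\ell=u'-u-1>1$. The function $F(r+\ell)-F(r)$ is nonnegative at $r=u$ and nonpositive at $r=u+1$, so it vanishes at some $r$. The set $[0,r]\cup[r+\ell,T]$ has increment zero and length $T-\ell\in[1,3)$. Keep it, and recurse on $[r,r+\ell]$. ∎

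### 5.2 Territories

The *core* of a brick is the concentric rectangle with one third of its width and height. It misses every $Q_{UV}$ and has population $\Omega(tP)$.

**Lemma 7.** *Given exports, one can partition $G$ into simple polygons $\Omega_U$ with $v(\Omega_U)\approx z_U$. Each consists of a body and $O(t)$ pockets, all simple polygons of size $O(R)$. The body contains the core in its interior, and each pocket is attached to the body along one segment. The territories of neighbors share a boundary segment.*

*Proof.* Extend the sides of the rectangles $Q_{UV}$ to cut $U$ into $O(1)$ boxes. In each box, list the pairs $(V,X)$ for which the box lies in $Q_{UV}$ and $X$ occurs in $g_{UV}$. Give each pair half the coefficient of $X$ as its weight. The weights sum to at most one.

Use Lemma 4 to cut the box into $O(1)$ slabs labeled by these pairs, leaving any remaining weight unlabeled. From a slab labeled $(V,X)$ we will transfer to $V$ the part that lies in $X$. In total this moves counts $\approx\frac12v(g_{UV})$, as required. Shrink the labeled slabs slightly, so that they are disjoint and interior to $U$.

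Fix a slab labeled $(V,X)$. Since $X$ has a grid fence of length $O(tR)$, we can cut the slab into $O(t)$ vertical strips, each containing a portion of the fence of size $O(R)$. Together with the strip's boundary, that portion is a fence for the part of $X$ in the strip.

Apply Lemma 5 in each strip, with $I$ consisting of the left and top sides. This gives an *upper piece*, which approximates the part in $X$, and a *lower piece*, which runs along the bottom and right sides. Lay a thin bar on top of the slab to join the upper pieces.

Now join each bar by a thin stalk to the wall between $U$ and its destination $V$. Draw the stalks one at a time, avoiding the core, the labeled slabs, the other bars and earlier stalks. Their feet must be disjoint from one another and from those on the other side of the wall.

The free part of $U$ stays connected, because each obstacle is attached to $\partial U$ at most once. A stalk can therefore follow a straight line and detour around the obstacles it meets. Its size is at most a constant times the size of the free part. Since $U$ has $O(1)$ stalks, all have size $O(R)$.

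Give each stalk, with its bar and upper pieces, to its destination. Each such union is a simple polygon that meets $\partial U$ only at its foot, so the territories are simple polygons. The pockets of $\Omega_U$ are the lower pieces it keeps and the upper pieces it receives. The one exception is the rightmost lower piece of each slab, which we count as part of the body. ∎

### 5.3 Groups

A territory's boundary may have size $\Theta(tR)$, while a group can afford only $O(R)$. We use the core to spread this boundary evenly over the population.

**Lemma 8.** *Let $f$ be a linear form in $(A,B,S)$ with bounded coefficients and $f(z_U)=0$. One can partition $\Omega_U$ into simple polygons of size $O(R)$, each with population in $[P,7P]$ and with $f\approx0$. These groups are linked by a tree of maximum degree four, in which adjacent groups share a boundary segment.*

*Proof.* Let $o$ be the center of the core. A shortest path in $\Omega_U$ from $o$ to a boundary point stays in the body and at most one pocket. Its size is therefore $O(R)$. These paths do not cross, and they sweep out $\Omega_U$ continuously as the endpoint goes around the boundary. The sweep is given explicitly by the shortest path map [13].

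Choose polynomially many endpoints, so that consecutive paths enclose negligible area. Pull the paths slightly apart, into arcs of size $O(R)$ that meet one another only at $o$ and meet the boundary only at their ends. They cut $\Omega_U$ into thin *slices*.

Spread the size of each edge of $\partial\Omega_U$ uniformly along that edge, and call the amount in a slice its *load*. The total load is $O(tR)$. By adding endpoints, we may assume that each slice has a negligible fraction of it.

Redraw the arcs inside the core as rays from $o$, spaced so that each slice's area in the core is proportional to its load. Reconnect the rays to the old arcs, in the same cyclic order, within a thin collar along the core's boundary. This adds $O(R)$ to the size of each arc. Since the core has population $\Omega(tP)$, any set of slices with population $O(P)$ now has load $O(R)$.

Lay the slices along an interval in order, with one unit of length for every $\frac32P$ people. Let $F$ accumulate $f-c\cdot Pop$, linearly across each slice, where $c=f(\Omega_U)/Pop(\Omega_U)$ is negligible. Apply Lemma 6 and round every cut to the end of a slice. Each resulting group has population in $[P,7P]$ and $f\approx0$. It consists of at most two runs of slices, so it is bounded by at most four arcs and has load $O(R)$. Its size is therefore $O(R)$.

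It remains to connect the groups that have two runs. Say that such a group has depth $j$ if it lies between the runs of exactly $j-1$ others. From the sector between its runs, give it the points whose $\ell_\infty$ distance from $o$ is between $(j-1)\eta$ and $j\eta$, for a negligible $\eta>0$. Since groups do not interleave, these bridges do not overlap, and every group becomes a simple polygon.

Consecutive runs share a boundary segment. This links the groups in a connected graph of maximum degree four, and we take a spanning tree. ∎

### 5.4 Districts

**Lemma 9.** *From the groups of all territories, one can compute a plan whose districts are simple polygons of size $O(R)$ with population $\approx P$, and whose count vectors are $\approx$ a blend of those of the groups.*

*Proof.* We use one operation. From a simple polygon $Q$ we can cut a simple polygon with counts $\approx\lambda v(Q)$, for any $\lambda\in(0,1)$, that meets $\partial Q$ only in a prescribed segment. To do so, select slabs by Lemma 4. Their $O(1)$ cuts and $\partial Q$ form a fence of size $O(\mathrm{size}\,Q)$, to which we apply Lemma 5. Both resulting polygons have size $O(\mathrm{size}\,Q)$.

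Combine the trees of Lemma 8 into one rooted tree, adding at most one link for each pair of neighboring territories. Its degrees are $O(1)$. For each link, reserve a short segment of common boundary, keeping these segments disjoint.

For each group $Q$ other than the root, let $r_Q\in[0,P)$ be the population of its subtree modulo $P$. If $r_Q>0$, cut off a fraction $r_Q/Pop(Q)$ along the segment shared with its parent, and give it to the parent. All these pieces are cut from the original groups, so sizes grow by a constant factor only once.

Each new region is a simple polygon of size $O(R)$. Its population is $\approx$

$$Pop(Q)-r_Q+\sum_{Q'\text{ a child of }Q}r_{Q'},$$

where $r_Q=0$ at the root. This is a positive multiple of $P$ and is $O(P)$. A further $O(1)$ uses of the operation split the region into districts. Every step moves an approximately proportional part of a count vector. ∎

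**Proof of Theorem 1 with split cells.** Compute the exports of Lemma 3. By Lemma 2, their holdings are a blend of every rival. Apply Lemmas 7–9 with $f=A-x_U\,Pop$ in territory $U$. Each group's count vector is then $\approx$ a multiple of $z_U$, so the plan is a $\gamma$-valid $\gamma$-blend of the holdings. Its districts have perimeter $O(R)=O(\sqrt{\kappa P/p})$ and area $\Omega(P/p)$. Hence it is $O(\kappa)$-compact. ∎

**Proof of Theorem 2 with split cells.** We prove slightly more. Let $\tau\in[0,1]$ be given, and suppose every district of some rival satisfies

$$|A-B|\le S+\tau\,Pop. \tag{2}$$

Condition (2) is a pair of homogeneous linear inequalities, so blends preserve it. By Lemma 2, some exports give holdings that all satisfy (2), and we find such exports by linear programming.

For each $U$, choose $\theta\in[-1,1]$ so that $f=A-B+\theta(S+\tau\,Pop)$ vanishes at $z_U$, and apply Lemmas 7–9. Every group has $f\approx0$, so it satisfies (2) up to a negligible error. Hence every district satisfies (2) up to $\gamma P$. The theorem is the case $\tau=0$. ∎

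**Proof of Corollary 1.** Run the algorithm for $\kappa=16,32,\dots$ until $\kappa\ge n^2$, abandoning any run that fails or exceeds its time bound. Keep the most compact output that meets the population and vote requirements. Any run with $\kappa>\kappa^*$ succeeds. So does the last run: it has one brick, needs no rival, and uses only that the state as a whole is competitive. Since $\kappa^*\ge4\pi$, some successful run has $\kappa\le2\kappa^*$. ∎

## 6 Keeping Cells Whole

We now complete both theorems. Let $N=n/d\ge C\kappa^5/\gamma^4$, and put $q=\lfloor c\gamma\sqrt{N/\kappa}\rfloor$ for a small constant $c$. We solve a coarser instance and then redraw its solution on the original grid.

**Coarsening.** A district of a valid $\kappa$-compact plan has area $\Theta(N)$ and perimeter $O(\sqrt{\kappa N})$. So both sides of $G$ are $\Omega(\sqrt{N/\kappa})$, which exceeds $q$. Group the rows and columns into bands of between $q$ and $2q$ cells. Treat each resulting *block* as a unit cell, with its voters spread uniformly. The coarse instance has population ratio at most $4\rho$, and $\kappa$-compact plans become $4\kappa$-compact.

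Consider a district of a valid $\kappa$-compact plan. Each component of its boundary encloses a district, and so is longer than $q$. The boundary therefore meets $O(\sqrt{\kappa N}/q)$ blocks. Coarsening changes the district's counts only in those blocks, by a total of $O(q\sqrt{\kappa N}\,p)=O(c\gamma P)$. Thus the plan is a rival in the coarse instance. If its districts were swing, they now satisfy (2) with $\tau=O(c\gamma)$.

Run Section 5 on the coarse instance with error $c\gamma$. Its districts have size $O(R)$, where now $R=O(\sqrt{\kappa N}/q)$. They have area $\Omega(N/q^2)$, so $O(\kappa)$ of them meet any one block. Cut the borders between districts at the sides of the blocks. Each district then has $O(R)$ border segments, and each block contains at most $m=O(\kappa R)$ segments. The assumption on $N$ makes $q/m$ as large a constant as we wish.

**Redrawing.** Perturb the borders into general position, inserting short edges at $\partial G$ if needed. We may then assume that each point on a block's boundary ends at most one segment in that block, and that no segment ends at a corner. We may also assume that distinct endpoints in a block have distinct horizontal coordinates, except on its left and right sides.

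We redraw each block in the manner of a visibility representation [20]. Among noncrossing segments, the relation "lies below on some vertical line" is acyclic [14]. Number the segments consistently with it.

1. Draw segment $i$ horizontally at height $i$, replacing the horizontal coordinates of its ends by their ranks.
2. Join ends that met at a vertex by a vertical bar.
3. Extend each end that lay on the block's boundary straight out toward that side.

A segment that passes above a vertex lies above all the segments ending there, and likewise for below. Hence there are no new crossings. The order of the segments on each vertical line and along each side is preserved, so the faces are preserved too. The drawing uses an $O(m)\times O(m)$ lattice, which we place in the middle third of the block.

Facing sides of adjacent drawings carry corresponding ends in the same order. Join these across the margin by disjoint lattice paths with at most two bends each. For a horizontal margin, let the rising paths turn in order from top to bottom, and the falling paths from bottom to top. Vertical margins are symmetric. Ends that face $\partial G$ continue straight to it.

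The new borders follow sides of original cells and have one face for each district, so they define a whole-cell plan. Each segment contributes length $O(q)$. Every district thus has perimeter $O(qR)=O(\sqrt{\kappa N})$. Its counts differ from the coarse counts only in the $O(R)$ blocks met by its border, by a total of $O(Rq^2p)=O(c\gamma P)$.

In a blend of a rival, the coefficients that make up one new district sum to $O(1)$. So the errors from coarsening also contribute $O(c\gamma P)$ per district. Choosing $c$ small enough, and then $C$ large enough, proves Theorems 1 and 2. ∎

## 7 Discussion

The flow explains why a state can resist competitive districting. By Lemmas 2 and 3, every valid $\kappa$-compact plan has a district with share at least $\max_Ux_U$. The bricks that attain this maximum form a region that already sheds as many Party A voters as its walls allow.

The capacity $h_{UV}-\ell_{UV}$ is zero when all cells of $Q_{UV}$ have the same share. A politically mixed area can relay a surplus over a long distance through compact districts, while a homogeneous area cannot. The distance between the parties' strongholds is therefore only part of the price of competitiveness.

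The results have limits. The constant $C$ is very large, the running time is impractical, and the whole-cell condition is far beyond real precinct counts. We bound the largest isoperimetric ratio, whereas the heuristic of [9] penalizes their sum. Finally, the *number* of districts inside a band is not a convex measure. We do not maximize it when some districts must remain safe.

## 8 Conclusion

On rectangular grids of comparably populated cells that are splittable or sufficiently fine, a network flow determines the trade-off between compactness and all convex measures of competitiveness. It does so up to a constant factor in compactness and a small additive error. Extending this to general planar precinct maps, and to the sum of the isoperimetric ratios, remains open.

## References

1. J. Abrham and A. Kotzig. Construction of planar Eulerian multigraphs. *Congr. Numer.*, 1979.
2. B. Alexeev and D. Mixon. An impossibility theorem for gerrymandering. *Amer. Math. Monthly*, 2018.
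3. I. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D. Schmidt and M. Schmidt. On the cost of essentially fair clusterings. *APPROX*, 2019.
4. S. Bereg, P. Bose and D. Kirkpatrick. Equitable subdivisions within polygonal regions. *Comput. Geom.*, 2006.
5. S. Bespamyatnikh, D. Kirkpatrick and J. Snoeyink. Generalizing ham sandwich cuts to equitable subdivisions. *Discrete Comput. Geom.*, 2000.
6. D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
7. H.-L. Chen, P.-Y. Chou, P. Dharangutte, J. Gao, S.-E. Huang and F.-Y. Yu. Packing compact subgraphs with applications to districting. arXiv:2604.09522.
8. F. Chierichetti, R. Kumar, S. Lattanzi and S. Vassilvitskii. Fair clustering through fairlets. *NeurIPS*, 2017.
9. G. Chuang, O. Hanguir and C. Stein. Drawing competitive districts in redistricting. arXiv:2404.10964.
10. D. DeFord, M. Duchin and J. Solomon. A computational approach to measuring vote elasticity and competitiveness. *Statistics and Public Policy*, 2020.
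11. P. Dharangutte, J. Gao, S.-E. Huang and F.-Y. Yu. Hardness and approximation algorithms for balanced districting problems. *FORC*, 2025.
12. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
13. L. Guibas, J. Hershberger, D. Leven, M. Sharir and R. Tarjan. Linear-time algorithms for visibility and shortest path problems inside triangulated simple polygons. *Algorithmica*, 1987.
14. L. Guibas and F. Yao. On translating a set of rectangles. *STOC*, 1980.
15. C. Hettle, S. Zhu, S. Gupta and Y. Xie. Balanced districting on grid graphs with provable compactness and contiguity. arXiv:2102.05028.
16. A. Kolotilin and A. Wolitzky. The economics of partisan gerrymandering. arXiv:2304.09381.
17. M. Kozlov, S. Tarasov and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.
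18. J. Mitchell. Guillotine subdivisions approximate polygonal subdivisions. *SIAM J. Comput.*, 1999.
19. W. Stromquist and D. Woodall. Sets on which several measures agree. *J. Math. Anal. Appl.*, 1985.
20. R. Tamassia and I. Tollis. A unified approach to visibility representations of planar graphs. *Discrete Comput. Geom.*, 1986.
21. A. Veinott. Least d-majorized network flows with inventory and statistical applications. *Management Science*, 1971.

## A Further Proofs

### A.1 Sets with Short Fences

We prove Lemma 1 by a lattice version of Mitchell's argument [18].

*Proof.* A *window* is a rectangle of cells in $Q$. Call a grid fence *tame* if $Q$ can be cut recursively along grid lines, down to single cells, so that the fence meets each side of each window produced in at most three components. Let $\mathcal F(Q,M)$ consist of the sets with a tame fence of length at most $5M$. Property 2 is immediate.

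*Property 1.* Let $\Gamma$ be a grid fence of length at most $M$. It contains at most $M$ lattice points, which we call its vertices. We enlarge it to a tame fence.

In the current window, call an interior lattice point *row-covered* if it lies weakly between two vertices of $\Gamma$ in its row that are interior to the window. The two vertices may coincide. Define *column-covered* likewise. If the window has no interior lattice point, cut it anywhere.

Otherwise, by symmetry, suppose that column-covered points are no more numerous than row-covered points. Then the same holds on some interior vertical grid line. Cut along that line, add to the fence the segment spanned by its column-covered points, and recurse.

To pay for the segment, let each row-covered point on the cut charge one unit to the nearest vertex of $\Gamma$ weakly to its left. Afterwards, that vertex either lies on the cut or is the last interior vertex of its row in its window. It can be charged by at most one more vertical cut, namely one passing through it. Horizontal cuts are symmetric. Each vertex is therefore charged at most four times, and the added length is at most $4M$.

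The enlarged fence is connected. It meets each cut in at most three components: one at each end and one containing the added segment. Later additions are interior to smaller windows and do not affect the cut. Every side of a window is part of a cut or of $\partial Q$, so the fence is tame.

*Property 3.* We use dynamic programming. A partial solution in a window is a grid subgraph and a set of cells, such that:

- membership in the set changes only across edges of the subgraph;
- every component of the subgraph reaches the window's boundary;
- the subgraph meets each side in at most three components.

Its *record* lists the at most twelve boundary arcs of the subgraph, which of them are connected inside the window, and the interior length. For each gap between arcs, it also says whether the cells along that gap are in the set. These cells agree, because no edge of the subgraph ends in the gap. There are polynomially many windows and records.

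Partial solutions on the two sides of a cut fit together when their subgraphs agree on the cut and their gap labels agree along it. Their records determine whether the union is a partial solution and, if so, its record. We can thus compute the maximum weight for every record, starting from single cells. At $Q$ we require that the subgraph contain $\partial Q$ and have length at most $5M$. It is then connected and tame. ∎

### A.2 Untangling a Fenced Set

We prove Lemma 5 using a noncrossing Euler circuit, a classical device; see [1].

*Proof.* Make the ends of $I$ vertices of $\Gamma$. Join them by a new curve outside $Q$, so that the curve and $I$ bound a new face. Color this face and the faces in $X$ black, and all other faces white. Keep one copy of each edge whose sides differ in color, and two copies of every other edge. The resulting multigraph is connected, and all its degrees are even.

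Pair consecutive edge-ends around each vertex. This splits the edges into noncrossing closed curves. If there is more than one curve, then by connectivity two different curves use consecutive edge-ends at some vertex. Pair those two ends with each other, and pair their former partners. This merges the two curves without creating a crossing. Repeat until one curve remains.

Move $\Gamma$ slightly into the interior of $Q$ and pull the circuit apart at repeated edges and vertices. We obtain a simple closed curve that leaves $Q$ only along the new outside curve. Its part in $Q$ has size $O(\mathrm{size}\,\Gamma)$. Away from a thin neighborhood of $\Gamma$, a point is inside the curve exactly when it is black, by the parity of crossings. So the piece of $Q$ along $I$ is $\approx X$. ∎

### A.3 Necessity of a Loss in Compactness

We prove Proposition 1.

*Proof.* Take one row of $n=4k-1$ cells with two voters each, and let $d=n$. Cells $k$ and $k+1$ vote entirely for A. Cells $3k-1$ and $3k$ vote entirely for B. All other cells are tied.

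Divide the row into stretches of $k$, $k$, $k-1$ and $k$ cells, and cut each stretch into horizontal strips of area one. This plan is $\kappa$-compact for $\kappa=(2k+2/k)^2$, and it has $A-B\le2/k$ in every district. Its mirror image has $B-A\le2/k$ in every district. A $\gamma$-valid $\gamma$-blend of both therefore has $|A-B|\le2/k+O(\gamma)$ in every district.

Suppose no district of the blend meets both an all-A cell and an all-B cell. The districts that meet the all-A cells then have total margin $4$. For sufficiently small $\gamma$, there must be at least $2k$ of them. The same holds for B, which is impossible because $d<4k$.

So some district spans the $2k-3$ tied cells in the middle. Its perimeter is at least $4k-6$ and its area is at most $1+\gamma$. As $k\to\infty$ with $\gamma=o(k^{-2})$, its isoperimetric ratio is at least $(4-o(1))\kappa$. ∎
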